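# A Simple Proof of the Sublinear-Time Parallel Bound for Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg, Plotkin, and Vaidya showed that a maximum matching in a bipartite graph with $n$ nodes and $m$ edges can be found deterministically in $O(n^{2/3}\log^3 n)$ time on a CRCW PRAM. Their algorithm uses as many processors as an $O(\log^2 n)$-time breadth-first search, and at least $n+m$. We give a short proof of this theorem, with time $O(n^{2/3}\log^2 n)$ on the same number of processors.

The proof uses no maximal matching subroutine. Each edge carries an integer weight, which grows if neither endpoint is nearly full and shrinks if both are. Two telescoping sums show that the weights come close to a maximum matching, up to scale. Repeated halving and a few augmenting paths finish the computation.

With cost scaling, the same rule solves the assignment problem for integer costs in $[-C,C]$ in $O(n^{2/3}\log^2 n\log(nC))$ time. This bound uses the processors of a shortest-path computation and unit-cost arithmetic on $O(\log(nC))$-bit words.

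**Keywords:** Parallel algorithms, bipartite matching, assignment problem, multiplicative weights.

## 1 Introduction

The first deterministic parallel algorithm for bipartite matching with sublinear running time is due to Goldberg, Plotkin, and Vaidya [GPV88]. It finds a matching that is $O(n^{2/3})$ edges short of maximum, and then augments along one path at a time. The difficulty lies in the first part, which is a push/relabel computation that calls the maximal matching algorithm of Israeli and Shiloach [IS86] in every round. This paper keeps the overall plan and replaces the first part by a one-line update rule followed by rounding.

We use the following notation. The input is a bipartite graph $G=(S,T,E)$ with $E\subseteq S\times T$, node set $V=S\cup T$, $n$ nodes, and $m$ edges. The size of a maximum matching is $\nu$. A node is *free* if the current matching does not cover it. An *augmenting path* joins two free nodes and alternates between edges outside and inside the matching. We write $|f|$ for the sum of all values of a nonnegative function $f$, and $\log$ for the base-2 logarithm.

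The machine is a deterministic CRCW PRAM with $O(\log n)$-bit words. As in [GPV88], $BFS(n,m)$ is the number of processors needed to build a breadth-first search tree in $O(\log^2 n)$ time in a directed graph with at most $n$ nodes and $m$ arcs, or $n+m$ if that is larger. The quantity $SSP(n,m)$ is defined in the same way for shortest-path trees.

We take only textbook facts for granted. With one processor per item, prefix sums and pointer jumping take $O(\log n)$ time, and sorting takes $O(\log^2 n)$ time [JaJ92]. If a matching $P$ is larger than a matching $M$, then $M\cup P$ contains an augmenting path for $M$.

We treat two problems.

**Bipartite matching** Find a matching of size $\nu$. The main theorem of [GPV88] (Theorem 3.7 there) does this in $O(n^{2/3}\log^3 n)$ time with $BFS(n,m)$ processors. We prove it with time $O(n^{2/3}\log^2 n)$.

The simplest earlier proof that we know uses the auction algorithm of Assadi, Liu, and Tarjan [ALT21], as simplified by Konrad, Naidu, Walton, and Wang [KNWW26]. The auction finds a $(1-\epsilon)$-approximate matching with $O(\epsilon^{-2})$ maximal matching computations, and one takes $\epsilon=n^{-1/3}$. That proof has three parts: a progress argument for the prices, an argument that high prices imply a large matching, and a deterministic parallel algorithm for maximal matching. Here the two sums of Lemma 2.2 replace the first two parts. The third is replaced by Euler halving (Lemma 2.3), an elementary step that is just one ingredient of [IS86].

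Bipartite matching is now known to be in NC [CGG+26]. That result does not give the processor bound above: even the streamlined decision criterion of [KS26] computes the rank of a matrix of order $n^3$.

**Assignment problem** Given integer edge costs in $[-C,C]$, where $C\ge1$, and a graph that has a perfect matching, find a perfect matching of minimum cost. Theorem 4.5 of [GPV88] does this in $O(n^{2/3}\log^3 n\log(nC))$ time with $SSP(n,m)$ processors. We obtain $O(n^{2/3}\log^2 n\log(nC))$ time, with words of $O(\log(nC))$ bits. We do not treat the results of [GPV88] on disjoint paths, depth-first search, or zero-one flows.

Several of our ingredients are old. Rounding a fractional solution in parallel appears in [GPST92, Coh95], and Euler halving goes back to [Gab76, LPV81]. Near-optimal fractional matchings can be computed by packing LP solvers [LN93], by distributed algorithms [AKO18], and by accelerated methods [AJJ+22], which need fewer rounds than ours. Matrix scaling [LSW00, CK18] is also close. Its analysis in [CK18] uses real arithmetic, a perfect matching, relative entropy, and Pinsker's inequality, none of which is needed here.

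Raising the weight of an edge while both endpoints have room is a standard way to get a constant-factor approximation (see *e.g.* [Fis17]). Our rule adds a decrease when neither endpoint has room. Its analysis follows the multiplicative weights pattern [Lit88, AHK12], which [Ass24] applies to edges missed by a vertex cover. We have not found this particular rule in the literature. What we offer is the rule and the short proof that it yields, and we do not claim that the running times are the best known.

Section 2 contains the whole proof of the matching theorem. Section 3 extends it to the assignment problem.

## 2 Bipartite Matching

### 2.1 The Algorithm

Let $k$ be the least power of two such that $k\ge4$ and $k^3\ge n$, and put

$$N=k^5,\qquad B=(1-2/k)N,\qquad R=k^2\log N .$$

The algorithm keeps an integer *weight* $x(e)$ on each edge. The *load* $x(v)$ of a node is the sum of the weights of its edges, and $|x|$ is the total weight of all edges. One should think of $N$ as the capacity of a node. A node is *heavy* if its load is at least $B$.

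Figure 1 shows the three stages. The first raises the total weight to almost $\nu N$ while keeping all loads at most $N$. The second halves the weights until they form a matching. The third makes this matching maximum.

```
procedure Match(S, T, E);

    [first stage: grow]
    for all e ∈ E do x(e) := 1;
    repeat R times
        H := the set of heavy nodes;
        for all e ∈ E in parallel do
            s(e) := 1 − |e ∩ H|;
            x(e) := ⌈(1 + s(e)/k) · x(e)⌉;
    x := the weights of largest total with which a round began;

    [second stage: halve]
    repeat log N times x := Halve(x);
    M := {e : x(e) = 1};

    [third stage: augment]
    while M has an augmenting path do augment M;
    return M;
end.
```

Figure 1: The matching algorithm. Here $|e\cap H|$ is the number of heavy endpoints of $e$, and *Halve* is given by Lemma 2.3.

### 2.2 Analysis

**Lemma 2.1** *During the first stage, all weights are positive integers and all loads are at most $N$.*

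*Proof:* This holds initially, and the multipliers $1+s(e)/k$ are positive. Consider a node in some round. If it is heavy, its edges have $s(e)\le0$, so its load does not grow. Otherwise its new load is at most $(1+1/k)B+n\le N-N/k+n\le N$. ∎

The next lemma is the core of the proof. Since no weight can grow forever, the heavy nodes must cover every edge on average. There are therefore about $\nu$ or more of them on average, and this forces the total weight up.

**Lemma 2.2** *The total weight $X$ selected by the first stage satisfies $X/N\ge\nu-3n/k$.*

*Proof:* Let $y(v)$ be the fraction of the $R$ rounds in which $v$ is heavy. Then the average of $|H|$ over the rounds is $|y|$.

First follow a single edge $e=(u,v)$. The average of $s(e)$ is $1-y(u)-y(v)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, a round adds at least $s(e)/k-1/k^2$ to $\ln x(e)$. But $\ln x(e)$ starts at $0$ and ends no higher than $\ln N\le R/k^2$, so its average gain is at most $1/k^2$. Hence

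$$y(u)+y(v)\ge1-2/k. \tag{1}$$

Summing (1) over a maximum matching gives $|y|\ge(1-2/k)\nu$.

Now follow the total weight. In every round,

$$\sum_{e}s(e)x(e)=|x|-\sum_{v\in H}x(v)\le X-B|H| ,$$

so the round adds at most $(X-B|H|)/k+m$ to $|x|$, where $m$ accounts for the ceilings. But $|x|$ starts at its least possible value, so its average gain is nonnegative. Hence

$$X\ge B|y|-mk. \tag{2}$$

Finally, $mk\le n^2k\le nN/k$ and $\nu\le n/2$, and so $X/N\ge(1-2/k)^2\nu-n/k\ge\nu-3n/k$. ∎

The second stage uses the classical Euler halving step, which we prove for completeness.

**Lemma 2.3** *Let $x$ be nonnegative integer weights with loads at most $2D$, where $D$ is an integer. In $O(\log n)$ time, $n+m$ processors can compute nonnegative integer weights $x'=\mathit{Halve}(x)$ with loads at most $D$ and $|x'|\ge|x|/2$.*

*Proof:* At each node, group the incident edges of odd weight into pairs of *partners*, leaving at most one unpaired. An odd edge has at most one partner at its $S$-end and at most one at its $T$-end. The partner relation therefore splits the odd edges into paths and even cycles, and we can color them with two colors so that partners differ.

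Let $x'(e)$ be $x(e)/2$, rounded up on the larger color class and down on the other. Then $|x'|\ge|x|/2$. At each node the rounding errors of partners cancel, so the new load is at most $D+1/2$. Being an integer, it is at most $D$.

The pairs are formed by prefix sums along the edge lists of the nodes. Pointer jumping then gives each odd edge the parity of its distance to the least-numbered member of its path or cycle, and this parity is its color. ∎

**Theorem 2.4** *A maximum matching in a bipartite graph can be found deterministically in $O(n^{2/3}\log^2 n)$ time on a CRCW PRAM with $BFS(n,m)$ processors.*

*Proof:* The edge lists are built once by sorting. The first stage has $R=O(n^{2/3}\log n)$ rounds. Each round consists of sums and local updates of $O(\log n)$-bit integers, and takes $O(\log n)$ time with $n+m$ processors.

The second stage takes $O(\log^2 n)$ time. Since $N$ is a power of two, Lemmas 2.1 and 2.3 show that it ends with all loads at most $1$ and total weight at least $X/N$. Thus $M$ is a matching, and by Lemma 2.2 it is at most $3n/k\le3n^{2/3}$ edges short of maximum.

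To augment, direct the edges of $M$ from $T$ to $S$ and all other edges from $S$ to $T$, and merge the free nodes of $S$ into one root. Augmenting paths correspond to directed paths from the root to a free node of $T$. One breadth-first search finds such a path or shows that $M$ is maximum, and pointer jumping extracts the path from the search tree. The third stage therefore has at most $3n^{2/3}+1$ iterations, each taking $O(\log^2 n)$ time. ∎

## 3 The Assignment Problem

We now assume that $G$ has a perfect matching, which Theorem 2.4 can test. For a function $f$ on edges, $f(M)$ denotes its sum over $M$. In the two lemmas below, an arithmetic operation counts as one step. The proof of Theorem 3.3 checks that all numbers have $O(\log(nC))$ bits.

The first two stages of *Match* extend directly to edges with profits.

**Lemma 3.1** *Given profits $w:E\to[0,1]$, in $O(n^{2/3}\log^2 n)$ time $n+m$ processors can find a matching $M$ and a function $z:V\to[0,2]$, whose values are multiples of $1/R$, such that*

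$$z(u)+z(v)\ge w(u,v)\ \text{ for all }(u,v)\in E,\qquad |z|-w(M)\le6n/k .$$

*Proof:* Run the first stage with $s(e)=w(e)-|e\cap H|$. Select the weights that maximize $\sum_e w(e)x(e)$, and let $X$ be this maximum. We have $-2\le s(e)\le1$, with $s(e)\le0$ at heavy nodes, so the proof of Lemma 2.1 applies unchanged.

In the proof of Lemma 2.2, a round now adds at least $s(e)/k-4/k^2$ to $\ln x(e)$, so (1) becomes $y(u)+y(v)\ge w(u,v)-5/k$. Also $\sum_e s(e)x(e)=\sum_e w(e)x(e)-\sum_{v\in H}x(v)\le X-B|H|$, so (2) still holds.

In each call to *Halve*, round up on the color class of larger total profit. The call then retains at least half of $\sum_e w(e)x(e)$. Using (2) and $|y|\le n$, we find that the resulting matching satisfies

$$w(M)\ge X/N\ge(1-2/k)|y|-n/k\ge|y|-3n/k .$$

Take $z(v)=y(v)+3/k$. ∎

The rest is cost scaling in the style of [GT89, GPV88], with the Hungarian method [Kuh55] as the augmenting step. Call two cost functions *equivalent* if they differ on each edge $(u,v)$ by $p(u)+p(v)$, for some function $p$ on nodes. Passing to equivalent costs shifts the costs of all perfect matchings by the same amount.

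**Lemma 3.2** *Suppose we are given costs $c\ge0$ and a number $\Delta>0$ such that some perfect matching $P$ has $c(P)\le\Delta$. In $O(n^{2/3}\log^2 n)$ time, $SSP(n,m)$ processors can find equivalent nonnegative costs and a perfect matching whose new cost is at most $\Delta/2$.*

*Proof:* Put $L=k\Delta/(12n)$ and apply Lemma 3.1 to $w(e)=\max(0,1-c(e)/L)$. Remove the edges of zero profit from $M$. For $e=(u,v)$ define

$$c'(e)=c(e)+L\bigl(z(u)+z(v)-1\bigr)\ \ge\ L\bigl(z(u)+z(v)-w(e)\bigr)\ \ge\ 0 .$$

These costs are equivalent to $c$. The first inequality is an equality on $M$, so $c'(M)\le L(|z|-w(M))\le\Delta/2$. Moreover $|z|\ge w(P)\ge n/2-\Delta/L$, and therefore

$$|M|\ge w(M)\ge|z|-6n/k\ge n/2-18n/k .$$

Write $c'=r+\ell$, where $r$ agrees with $c'$ on $M$ and is zero elsewhere. Then $|r|\le\Delta/2$. We keep $r$ fixed and augment $M$, maintaining the invariant that $\ell\ge0$, that $\ell$ vanishes on $M$, and that $r+\ell$ is equivalent to $c$.

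To augment, form the rooted directed graph from the proof of Theorem 2.4, with arc lengths $\ell$, and compute the distances $d$ from the root. Let $\delta$ be the distance to the nearest free node of $T$. Since $M\cup P$ contains an augmenting path, $\delta\le\ell(P)$. Put $\pi(v)=\min(d(v),\delta)$, add $\pi(u)-\pi(v)$ to $\ell(u,v)$ for every edge, and augment along a shortest path to that free node.

A matched node of $S$ can be entered only from its mate, by an arc of length zero. Mates thus have equal values of $\pi$, and the edges of the old matching keep length zero. All other lengths stay nonnegative by the triangle inequality, and those on the shortest path become zero. So the invariant is preserved.

After at most $18n/k$ augmentations, each taking $O(\log^2 n)$ time, $M$ is perfect. Its cost under $r+\ell$ is $r(M)\le\Delta/2$. ∎

**Theorem 3.3** *Let a bipartite graph have a perfect matching and integer costs in $[-C,C]$, where $C\ge1$. A minimum-cost perfect matching can be found deterministically in $O(n^{2/3}\log^2 n\log(nC))$ time on a CRCW PRAM with $SSP(n,m)$ processors and unit-cost arithmetic on $O(\log(nC))$-bit words.*

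*Proof:* Add $C$ to every cost, so that costs are nonnegative and every perfect matching costs at most $nC$. Apply Lemma 3.2 with $\Delta=12nC/2^i$ for $i=0,1,\dots$, and stop after the first call with $\Delta/2<1$. This takes $O(\log(nC))$ calls. The last matching costs less than $1$, and no perfect matching has negative cost. Differences between the costs of perfect matchings are still integers, so the last matching is optimal.

It remains to bound the numbers. In call $i$ we have $L=kC/2^i$. By induction, all costs are multiples of $2^{-i}/R$, and hence all profits are multiples of $1/(kCR)$. Passing from $c$ to $c'$ changes each cost by at most $3L$, so initially $\ell(P)\le\Delta+2nL$. An augmentation does not increase $\ell(P)$, because the values of $\pi$ cancel on mates and vanish on the free nodes of $S$. It therefore changes each cost by at most $\delta\le\Delta+2nL$. There are $O(n\log(nC))$ such changes in all, so all numerators and denominators are polynomial in $nC$. ∎
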